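# Rank-Breaking with Bounded Distortion: A Characterization for All Location Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-breaking turns each observed ranking into pairwise comparisons, selected by their positions. A breaking is consistent if it preserves the odds of every comparison. Azari Soufiani, Parkes and Xia characterized the consistent breakings for the Plackett-Luce model, its mirror image, and random utility models with symmetric noise. We ask only that the odds be preserved up to a constant factor, and call such a breaking *bounded*.

We allow any location family with independent, continuous noise of full support. 1) We determine all bounded weighted breakings of every such family. 2) For symmetric noise, omitting even one pair of positions makes a breaking unbounded. For identically distributed, symmetric log-concave noise, the distortion grows at least linearly in the utility gap, and this rate is attained. 3) We characterize the bounded single-edge breakings by a sharp threshold on the skewness of the tails.

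## 1 Introduction

Consider $n$ agents who each rank the same $m$ alternatives. A *random utility model (RUM)* explains each ranking by adding noise to an unknown vector $\vec\gamma$ of utilities and sorting. The likelihood of a ranking rarely has a closed form, while the probability of one comparison is a one-dimensional integral. *Rank-breaking* [1, 2] therefore fixes a graph on the positions $1,\dots,m$, keeps the comparisons along its edges, and fits $\vec\gamma$ to them.

The selection can change the odds that one alternative beats another. Azari Soufiani, Parkes and Xia [2] studied the *consistent* breakings, which leave the odds unchanged. For the Plackett-Luce (PL) model these are the unions of position-$k$ breakings. For symmetric noise only the full breaking is consistent. They also conjectured that skewness decides which single edge is consistent.

These theorems do not say how badly the other breakings fail. For all they show, a sparse breaking could preserve every odds of the normal model to within one percent.

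**Our Contributions.** The *distortion* of a breaking is the worst factor by which it changes the odds of a comparison. A breaking is *bounded* if its distortion is finite. We prove the following.

(1) Theorem 1 gives a necessary and sufficient condition for a weighted breaking to be bounded in any location family. It assumes no symmetry, smoothness or moments, and the noise may differ between alternatives. The answer depends on the largest gap between the positions that the breaking uses, and on the tails of the noise.

(2) For symmetric noise, every bounded breaking uses all pairs of positions (Corollary 1). This is the conclusion of [2, Theorem 5], with "distortion one" weakened to "finite distortion". Theorem 2 gives the optimal lower bound on the growth rate in the homogeneous log-concave case. For PL we determine the logarithm of the distortion of every weighted breaking up to a factor of two (Corollary 2).

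(3) For identically distributed log-concave noise with right tail rate $\lambda$ and left tail rate $\mu$, the edge $\{m-1,m\}$ is bounded exactly when $\mu>(m-1)\lambda$. The edge $\{1,2\}$ is bounded exactly when $\lambda>(m-1)\mu$, and no other single edge is bounded (Corollary 3). This is a corrected form of the skewness conjecture.

The positive cases also give estimators whose asymptotic error is bounded uniformly over all $\vec\gamma\in\mathbb R^m$ (Theorem 3).

**Related Work and Comparisons.** The closest work is [2], which builds on the consistency of position-$k$ breakings for PL [1]. Zhao and Xia [10] characterize the weighted breakings that make a composite likelihood estimator consistent, for PL and for a class of symmetric RUMs. Their results concern exact consistency of that estimator, whereas ours, like those of [2], concern each pair separately. Khetan and Oh [7] optimize the weights of consistent breakings for PL. Ahmadi Fahandar et al. [5] study whether selection by position preserves the majority direction of a PL comparison. We know of no earlier characterization of bounded distortion.

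Several ideas come from earlier work. Lemmas 1 and 2 are the flipping and restriction arguments of [2]. Lemma 3 develops their idea of conditioning on an upset between two distant alternatives. Lemma 4 is an approximate counterpart of Yellott's derivation of Gumbel noise from Luce's axiom [9]. It uses Hyers' theorem [6]; see [4] for related stability arguments in decision theory. Condition $(S_1)$ below resembles generalized subexponentiality [8].

## 2 Preliminaries

Let $\mathcal A$ be a set of $m\ge3$ alternatives. We write $X\lesssim Y$ if $X\le CY$ for a constant that may depend on the model and the breaking, but not on $\vec\gamma$ or the running variables. We write $X\asymp Y$ if also $Y\lesssim X$.

### Random Utility Models

In a *location family* $\mathcal M$, alternative $a$ has utility $U_a=\gamma_a+\varepsilon_a$, where $\vec\gamma\in\mathbb R^m$. Alternatives are ranked by decreasing utility. The $\varepsilon_a$ are independent, and their CDFs $F_a$ are continuous and strictly increasing on $\mathbb R$. The family is *homogeneous* if all $F_a$ are equal. The *flipped* family $\mathcal M^*$ has noise $-\varepsilon_a$.

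Let $\bar F_a=1-F_a$, $p^{ab}=\Pr(a\succ b)$ and $Q_{ba}(s)=\Pr(\varepsilon_b-\varepsilon_a>s)$. By independence,
$$Q_{ba}(s)\ge F_a(-y)\,\bar F_b(s-y)\qquad(s,y\in\mathbb R).\tag{1}$$
Let $L_{ab}(x)$ be the log-odds $\log(p^{ab}/p^{ba})$ when $\gamma_a-\gamma_b=x$. It is an increasing bijection of $\mathbb R$, and $L_{ba}(x)=-L_{ab}(-x)$.

### Tail Conditions

We use three conditions, in which $1\le r\le m-1$.

- **(H), halving.** For some $T>0$, $\bar F_a(s+T)\le\bar F_a(s)/2$ for all $a$ and all $s\ge0$.
- **(E), exponential right tails.** For some $\lambda>0$, $\bar F_a(s)\asymp e^{-\lambda s}$ for all $a$ and all $s\ge0$.
- **$(S_r)$, skewness of order $r$.** For every $a$ and every set $S$ of at most $r$ other alternatives,
$$\mathbb E\prod_{c\in S}\bar F_c(s_c+\varepsilon_a)\lesssim\prod_{c\in S}\bar F_c(s_c)\qquad(s_c\in\mathbb R).$$

Condition $(S_r)$ says that the noise of $a$ raises its chance of losing to all of $S$ by at most a constant factor. It suffices to check it for $s_c\ge0$, because $\bar F_c(s_c)\ge\bar F_c(0)$ otherwise.

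For a log-concave density, $F_a$ and $\bar F_a$ are log-concave [3]. The *tail rates*
$$\lambda_a=\lim_{s\to\infty}\frac{-\log\bar F_a(s)}s,\qquad \mu_a=\lim_{s\to\infty}\frac{-\log F_a(-s)}s$$
then exist in $(0,\infty]$.

**Proposition 1.**

*(i) If (E) holds, then so does (H), and $(S_r)$ holds if and only if $\mathbb E e^{-r\lambda\varepsilon_a}<\infty$ for every $a$.*

*(ii) If all densities are log-concave, then (H) holds, and $(S_r)$ holds if and only if $\sum_{c\in S}\lambda_c<\mu_a$ for every $a$ and every set $S$ of $r$ other alternatives.*

Proofs not given in the main text appear in Appendix A.

## 3 Breakings and Their Distortion

A *breaking* $w$ assigns weights $w_{kl}\ge0$, not all zero, to the pairs of positions $k<l$. Its *support* $G$ is the graph of pairs with positive weight. We identify a graph with its 0/1 weights. The *flipped* breaking is $w^*_{kl}=w_{m+1-l,\,m+1-k}$, with support $G^*$. Put
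$$f^{ab}=\sum_{k<l}w_{kl}\Pr(a\text{ is at position }k,\ b\text{ is at position }l),\qquad h^{ab}=f^{ab}/p^{ab}.$$
Thus $h^{ab}>0$ is the expected weight of the pair given that $a\succ b$.

**Definition 1.** *The distortion of $w$ is*
$$D=\sup_{\vec\gamma,\ a\ne b}\frac{f^{ab}/f^{ba}}{p^{ab}/p^{ba}}=\sup_{\vec\gamma,\ a\ne b}\frac{h^{ab}}{h^{ba}}.$$
*The breaking is consistent if $D=1$, and bounded if $D<\infty$.*

The case $D=1$ is consistency in the odds form used in the proof of [2, Lemma 3]. Changing the positive weights changes $D$ by a bounded factor, so boundedness depends only on $G$. In particular, a breaking with complete support is bounded.

**Example 1.** Take PL with $m=3$, the edges $\{1,2\},\{2,3\}$, and $(\gamma_a,\gamma_c,\gamma_b)=(s,0,-s)$ with $s\to\infty$. Given $a\succ b$, the ranking is $a\succ c\succ b$ with probability tending to one. Given $b\succ a$, it is $b\succ a\succ c$ with probability tending to one. Hence $h^{ab}\to0$, $h^{ba}\to1$ and $D=\infty$.

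The *position-$k$ breaking* joins $k$ to all later positions. For a nonempty set $K=\{k_1<\dots<k_t\}\subseteq\{1,\dots,m-1\}$, put $k_0=0$ and define
$$G_K=\{\{k,l\}:k\in K,\ l>k\},\qquad r(K)=\max_{1\le i\le t}(k_i-k_{i-1}).$$
We call $K$ *terminal* if $K=\{k_1,k_1+1,\dots,m-1\}$. The top-$k$ breaking has $K=\{1,\dots,k\}$ and $r(K)=1$. The single edge $\{m-1,m\}$ has the terminal set $K=\{m-1\}$ and $r(K)=m-1$.

## 4 Which Breakings Are Bounded?

### 4.1 The Six Core Lemmas

The first two lemmas transfer a bound on the distortion to other models.

**Lemma 1.** *The distortion of $w$ in $\mathcal M$ equals that of $w^*$ in $\mathcal M^*$.*

**Lemma 2.** *Let $w$ have distortion $D<\infty$. Restrict $w$ to the positions $k,\dots,l$ and renumber them from $1$. On every set of $l-k+1$ alternatives, the restriction satisfies $h^{ab}\le Dh^{ba}$ for all $a,b,\vec\gamma$.*

The next lemma shows that the adjacent edges control all others.

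**Lemma 3.** *For every location family there is $\pi\in[0,1]$ such that every breaking with distortion $D<\infty$ satisfies*
$$D^{-1}w_{kl}\le\pi w_{k,k+1}+(1-\pi)w_{l-1,l}\le Dw_{kl}\qquad(k<l).\tag{2}$$
*If (E) and $(S_1)$ hold, we can take $\pi=1$.*

Two particular graphs force the tail conditions.

**Lemma 4.** *If the graph $\{\{1,2\},\{1,3\}\}$ is bounded on every set of three alternatives, then (E) and $(S_1)$ hold.*

**Lemma 5.** *Let $2\le r\le m-1$. If the single edge $\{r,r+1\}$ is bounded on every set of $r+1$ alternatives, then (H) and $(S_r)$ hold.*

The last lemma is the converse.

**Lemma 6.** *Suppose that (H) and $(S_{r(K)})$ hold, and that $K$ is terminal or (E) holds. Then $G_K$ is bounded. If the family is homogeneous and either satisfies (E) or is log-concave, the bound depends only on the noise distribution and $r(K)$, and not on $m$.*

### 4.2 The Characterization

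**Theorem 1.** *In any location family $\mathcal M$, a breaking with support $G$ is bounded if and only if one of the following holds.*

1. *$G$ is complete.*
2. *$G=G_K$ for a nonempty proper subset $K$ of $\{1,\dots,m-1\}$, the family satisfies (H) and $(S_{r(K)})$, and either $K$ is terminal or the family satisfies (E).*
3. *Case 2 holds for $G^*$ and $\mathcal M^*$.*

*Proof.* Sufficiency follows from Lemmas 1 and 6.

For necessity, suppose that $G$ is bounded and not complete, and let $K=\{k:w_{k,k+1}>0\}$. By (2), $G$ would be empty if $K$ were empty, and complete if $K$ were all of $\{1,\dots,m-1\}$. So for some $k\le m-2$, exactly one of $k,k+1$ lies in $K$. Writing $12$ for $\{1,2\}$, the restriction of $G$ to the positions $k,k+1,k+2$ is one of
$$\{12,13\},\qquad\{23\},\qquad\{23,13\},\qquad\{12\}.$$
The last two are flips of the first two. By Lemma 1, after flipping the family and the breaking if necessary and redefining $K$, we may assume it is one of the first two. We show that Case 2 then holds.

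For $\{12,13\}$, Lemmas 2 and 4 give (E) and $(S_1)$, so (2) holds with $\pi=1$. For $\{23\}$ we have $w_{k,k+2}=0<w_{k+1,k+2}$, and (2) forces $\pi=1$. In both cases (2) says that $G=G_K$.

If $K$ is not terminal, there is $j\le m-2$ with $j\in K$ and $j+1\notin K$. The restriction to $j,j+1,j+2$ is $\{12,13\}$. Hence (E) and $(S_1)$ hold, and so does (H). If $r(K)=1$, then $K$ is a proper initial segment and is not terminal, so we are done.

If $r=r(K)\ge2$, choose $i$ with $k_i-k_{i-1}=r$. The restriction to $k_{i-1}+1,\dots,k_i+1$ is the single edge $\{r,r+1\}$. Lemmas 2 and 5 give (H) and $(S_r)$. ∎

### 4.3 Results for Specific Location Families

**Corollary 1.** *No family admits both a breaking in Case 2 and a breaking in Case 3. If every noise distribution is symmetric, then every bounded breaking has complete support.*

*Proof.* We show that Case 2 implies
$$\max_aF_a(-s)=o\big(\max_a\bar F_a(s)\big)\qquad(s\to\infty).\tag{3}$$
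Under (E), Proposition 1 gives $\mathbb E e^{-\lambda\varepsilon_a}<\infty$, so $F_a(-s)=o(e^{-\lambda s})$. Otherwise $K$ is terminal and proper, so $(S_2)$ holds. Restricting its expectation to $\varepsilon_a\le-s$ gives
$$F_a(-s)\bar F_b(0)\bar F_c(0)\lesssim\bar F_b(s)\bar F_c(s)$$
for distinct $a,b,c$, which again yields (3).

Relation (3) cannot hold in both $\mathcal M$ and $\mathcal M^*$. For symmetric noise, centered at zero, these two families coincide. ∎

We can say how quickly the distortion diverges. Let $D(s)$ be the supremum in Definition 1 restricted to $|\gamma_a-\gamma_b|\le s$, with the other utilities unrestricted.

**Theorem 2.** *In a homogeneous family with a symmetric log-concave density, every breaking with incomplete support has $\liminf_{s\to\infty}D(s)/s>0$. For Laplace noise, every top-$k$ breaking has $D(s)=O(s)$ as $s\to\infty$.*

For PL, whose noise is standard Gumbel, the distortion can be read from the weights.

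**Corollary 2.** *Let $A$ be the largest of the ratios $w_{kl}/w_{k,k+1}$ and their reciprocals, with $0/0=1$. For PL, $A\le D\le A^2$. In particular, an unweighted breaking has $D=1$ if it is a union of position-$k$ breakings, and $D=\infty$ otherwise.*

*Proof.* Gumbel noise satisfies (E) and $(S_1)$, so Lemma 3 gives $A\le D$. Suppose $A<\infty$. Each position-$k$ breaking has $h^{ab}=h^{ba}$ under PL [1; 2, Theorem 3]. By linearity, so does the breaking $w'_{kl}=w_{k,k+1}$. Since $w'/A\le w\le Aw'$, we get $D\le A^2$. ∎

**Corollary 3.** *In any location family at most one single edge is bounded, and it is $\{1,2\}$ or $\{m-1,m\}$. In a homogeneous log-concave family with tail rates $\lambda,\mu$:*

1. *$\{m-1,m\}$ is bounded if and only if $\mu>(m-1)\lambda$;*
2. *$\{1,2\}$ is bounded if and only if $\lambda>(m-1)\mu$.*

*Proof.* The graph $G_K$ is a single edge only for $K=\{m-1\}$. Apply Theorem 1, Corollary 1 and Proposition 1(ii). ∎

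The conjecture in [2] matches "no consistent edge" with symmetry, $\{1,2\}$ with negative skewness, and $\{m-1,m\}$ with positive skewness. Corollary 3 confirms these directions for bounded breakings, with skewness measured in the tails. Asymmetry alone is not enough: a skew-normal distribution has $\lambda=\mu=\infty$ and so has no bounded single edge.

**Example 2.** Let the common density be proportional to $e^{-x}$ for $x\ge0$ and to $e^{\mu x}$ for $x<0$, where $\mu>1$. The bounded incomplete graphs are exactly the incomplete $G_K$ with $r(K)<\mu$. For $\mu=5/2$, all top-$k$ breakings and the breaking that uses every second position are bounded, uniformly in $m$. The breaking that uses every third position is unbounded.

These breakings need not be consistent. If the position-1 breaking were consistent, then (5) in the appendix would make the log-odds linear. The difference of two noise terms would be logistic, but its characteristic function here is rational.

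## 5 Application to Estimation

Let $X^{ab}$ be the average weight given to the comparison $a\succ b$ in $n$ independent rankings. The composite likelihood estimator [10] is any maximizer $\hat\gamma$ of $\sum_{a\ne b}X^{ab}\log p^{ab}(\vec\theta)$ over $\vec\theta\in\mathbb R^m$.

**Theorem 3.** *For every bounded breaking with incomplete support there is $C<\infty$ such that, for every $\vec\gamma\in\mathbb R^m$, almost surely*
$$\limsup_{n\to\infty}\max_{a,b}|(\hat\gamma_a-\hat\gamma_b)-(\gamma_a-\gamma_b)|\le C.$$

*Proof.* We first find $\tau$ such that $L_{ab}(x+\tau)-L_{ab}(x)>\log D$ for all $a,b,x$. Flipping exchanges $L_{ab}$ and $L_{ba}$, so by Theorem 1 we may assume (H) and $(S_1)$ for this step. By (1) and $(S_1)$, $L_{ab}(s)=-\log\bar F_b(s)+O(1)$ for $s\ge0$. Also $L_{ab}(-s)=-L_{ba}(s)$. Any interval of length $\tau$ contains one of length $\tau/2$ on one side of zero, so (H) gives the claim for large $\tau$.

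By the strong law, for all large $n$ all $X^{ab}$ are positive and $\delta_{ab}=L_{ab}^{-1}(\log(X^{ab}/X^{ba}))$ is within $\tau$ of $\gamma_a-\gamma_b$. The contribution of the pair $\{a,b\}$ to the objective is a function of $\theta_a-\theta_b$. It increases strictly up to $\delta_{ab}$, decreases strictly afterwards, and tends to $-\infty$ at both ends. In particular, a maximizer exists.

Sort the errors $\hat\gamma_a-\gamma_a$. If two consecutive errors differed by more than $\tau$, we could slightly lower all coordinates above that gap. This would improve every pair across the gap and leave the others unchanged. Hence $C=(m-1)\tau$ works. ∎

## 6 Future Work

Unbounded distortion means that the odds of some pair are arbitrarily wrong. An estimator that pools all pairs may still have bounded error, and we do not claim a converse to Theorem 3. It would be useful to characterize when this happens, and to extend Theorem 1 to partial orders.

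## A Proofs

Throughout, $\Pr'$ and $\mathbb E'$ denote probability and expectation given $U_b>U_a$. This conditioning does not affect the other utilities.

### Proof of Proposition 1

(i) Condition (H) is immediate. Under (E), $\bar F_c(x)\lesssim e^{-\lambda x}$ for all real $x$. Treating $s\ge0$ and $s<0$ separately, we get
$$\bar F_c(s-y)\lesssim e^{\lambda y}\bar F_c(s)\qquad(s\in\mathbb R,\ y\ge0).\tag{4}$$
So the moment condition implies $(S_r)$. Conversely, $\liminf_{s\to\infty}\bar F_c(s+x)/\bar F_c(s)\gtrsim e^{-\lambda x}$ for all $x$. Fatou's lemma with $|S|=r$ gives the moment condition.

(ii) By log-concavity, for $y>0$ the ratio $\bar F_c(s-y)/\bar F_c(s)$ increases with $s$ to $e^{\lambda_cy}$. This gives (H), and also (4) with rate $\lambda_c$. By monotone convergence, the inequality in $(S_r)$ for given $a,S$ is equivalent to $\mathbb E[e^{-\theta\varepsilon_a};\varepsilon_a<0]<\infty$, where $\theta=\sum_{c\in S}\lambda_c$.

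This expectation is finite for $\theta<\mu_a$ and infinite for $\theta=\infty$. For $\mu_a\le\theta<\infty$ it is infinite because $F_a(-y)\ge F_a(0)e^{-\mu_ay}$ for $y\ge0$. ∎

### Proof of Lemma 1

Negating all utilities reverses the ranking. Hence $h^{ab}$ for $(\mathcal M^*,w^*,-\vec\gamma)$ equals $h^{ba}$ for $(\mathcal M,w,\vec\gamma)$. ∎

### Proof of Lemma 2

Fix the locations of the chosen alternatives. Send $k-1$ of the others to $+\infty$ and the remaining $m-l$ to $-\infty$. The $p^{ab}$ are unchanged, and the $f^{ab}$ converge to those of the restriction. The inequality passes to the limit. ∎

### Proof of Lemma 3

Fix $a\ne b$. We look for a long interval between their locations that an upset is unlikely to touch.

For an integer $N\ge2$, choose $-2N=x_1>x_2>\dots>x_N$ with
$$F_a(x_{j+1}+N)\le N^{-2}F_a(x_j-N).$$
Put $s=2N-x_N$, $\gamma_a=0$ and $\gamma_b=-s$. Let $H_j=\{U_a\le x_j+N,\ U_b\ge x_j-N\}$. For $i<j$,
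$$\Pr(H_i\cap H_j)\le N^{-2}F_a(x_i-N)\Pr(U_b\ge x_i-N)\le N^{-2}\Pr(U_b>U_a).$$
Bonferroni's inequality gives $\sum_j\Pr'(H_j)\le1+\binom N2N^{-2}\le2$. Choose $j$ with $\Pr'(H_j)\le2/N$, and let $I=[x_j-N,x_j+N]$. Note that $I\subseteq[-s+N,-N]$.

If $U_b>U_a$ and $H_j$ fails, both utilities lie above $I$ or both lie below $I$. Let $\pi_N=\Pr'(U_a>x_j+N)$, and pass to a subsequence along which $\pi_N\to\pi$. None of these choices depends on the breaking.

For $l=k+1$, (2) is trivial. Otherwise apply Lemma 2 to $a$, $b$ and $l-k-1$ further alternatives located at $x_j$. With probability tending to one, the further utilities lie in $I$, while $U_a$ lies above $I$ and $U_b$ below. Hence $h^{ab}\to w_{kl}$. Under $\Pr'$ the further utilities still lie in $I$ with probability tending to one, so
$$h^{ba}\to\pi w_{k,k+1}+(1-\pi)w_{l-1,l}.$$
This proves (2).

Under (E) and $(S_1)$, we get from (1), (4) and Proposition 1 that
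$$1-\pi_N\le\frac{\mathbb E[\bar F_b(s+\varepsilon_a);\varepsilon_a\le-N]}{Q_{ba}(s)}\lesssim\mathbb E[e^{-\lambda\varepsilon_a};\varepsilon_a\le-N]\to0.\qquad∎$$

### Proof of Lemma 4

Fix a triple $a,b,c$, and let $t_a$ be the probability that $a$ is first. Then $f^{ab}=t_a$, so $\log(t_a/t_b)$ is within $\log D$ of $L_{ab}(\gamma_a-\gamma_b)$. Combining the three pairs,
$$|L_{ab}(x)+L_{bc}(y)-L_{ac}(x+y)|\le3\log D\qquad(x,y\in\mathbb R).\tag{5}$$
Setting $x=0$ or $y=0$ shows that the three functions differ by bounded amounts. Thus $L_{ab}(x+y)-L_{ab}(x)-L_{ab}(y)$ is bounded.

Hyers' theorem [6] states that in this case $\lim_j2^{-j}L_{ab}(2^jx)$ exists, is additive, and differs from $L_{ab}$ by a bounded amount. The limit is monotone, so it equals $\lambda x$, and $\lambda>0$ because $L_{ab}$ is unbounded. The same $\lambda$ serves all six ordered pairs. Therefore $Q_{ba}(s)\asymp e^{-\lambda s}$ for $s\ge0$.

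Now take $\gamma_a=\gamma_c=0$ and $\gamma_b=-s\le0$. Then $t_a$ is bounded below, so $t_b\ge\kappa Q_{ba}(s)$ for a constant $\kappa>0$. If $b$ is first, then either $U_b>-T$, or $U_b>U_a$ and $U_c\le-T$. Hence
$$\kappa Q_{ba}(s)\le\bar F_b(s-T)+F_c(-T)Q_{ba}(s).$$
Choose $T>0$ with $F_c(-T)\le\kappa/2$. This gives $\bar F_b(s-T)\gtrsim e^{-\lambda s}$, while (1) gives $\bar F_b(s)\lesssim Q_{ba}(s)$. So
$$\bar F_b(s)\asymp e^{-\lambda s}\asymp Q_{ba}(s)=\mathbb E\bar F_b(s+\varepsilon_a)\qquad(s\ge0).$$
This proves $(S_1)$. The rate $\lambda$ is determined by $F_b$, and any two alternatives lie in a common triple. Hence the rate is the same for all alternatives, which proves (E). ∎

### Proof of Lemma 5

By Lemma 2, for $2\le j\le r$ the edge $\{j,j+1\}$ is bounded on every set of $j+1$ alternatives. Let $D$ be a common bound.

*Three alternatives.* Let $(\gamma_a,\gamma_b,\gamma_c)=(0,-s,-t)$ with $s\ge0$. For the edge $\{2,3\}$,
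$$h^{ab}=\Pr(U_c>U_a>U_b)/p^{ab},\qquad h^{ba}={\Pr}'(U_c>U_b).$$
For $t=0$ we have $h^{ab}\ge\Pr(\varepsilon_c>\varepsilon_a>\varepsilon_b)>0$. So $h^{ba}\ge3\kappa$ for a constant $\kappa>0$, and
$${\Pr}'(U_b\le T)\ge3\kappa-\bar F_c(T).$$
For $t=T$ we have
$$\bar F_c(0){\Pr}'(U_b\le-T)\le h^{ba}\le Dh^{ab}\le D\,Q_{ca}(T)/\Pr(\varepsilon_a>\varepsilon_b).$$
Hence for some large $T$, independent of $s$, we have $\Pr'(-T<U_b\le T)\ge\kappa$. It follows that
$$\bar F_b(s-T)-\bar F_b(s+T)\ge\kappa Q_{ba}(s)\qquad(s\ge0).\tag{6}$$

By (6) and (1) with $y=T$,
$$\bar F_b(s+T)\le(1-\kappa F_a(-T))\,\bar F_b(s-T).$$
Iterating this gives (H).

By (6) and (1) with $y=2T$, we have $\bar F_b(s-2T)\lesssim\bar F_b(s-T)$. Replacing $s$ by $s+T$ gives $\bar F_b(s-T)\lesssim\bar F_b(s)$. Then (6) yields $Q_{ba}(s)\lesssim\bar F_b(s)$, which is $(S_1)$.

*Induction.* Assume $(S_{j-1})$, where $2\le j\le r$. Take the alternatives $S\cup\{a\}$ with $|S|=j$, $\gamma_a=0$ and $\gamma_c=-s_c\le0$. For the edge $\{j,j+1\}$,
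$$\mathbb E\prod_{c\in S}\bar F_c(s_c+\varepsilon_a)=\Pr(a\text{ is last})=\sum_{b\in S}f^{ba}\le D\sum_{b\in S}\frac{p^{ba}}{p^{ab}}f^{ab}.$$
Here $p^{ba}/p^{ab}\lesssim\bar F_b(s_b)$ by $(S_1)$. Also $f^{ab}$ is at most the probability that all of $S\setminus\{b\}$ beat $a$, which is $\lesssim\prod_{c\in S\setminus\{b\}}\bar F_c(s_c)$. This proves $(S_j)$. ∎

### Proof of Lemma 6

We first need a fact about sums of Bernoulli variables.

**Lemma 7.** *Let $Z$ be a sum of $N$ independent Bernoulli variables with means $\rho_i>0$. Suppose that $J\subseteq\{0,\dots,N\}$ contains $N$ and meets every block of $r$ consecutive integers in $\{0,\dots,N\}$. Then*
$$\Pr(Z\in J)\ge c_r\min_{|S|\le r-1}\prod_{i\in S}\rho_i,$$
*where $c_r>0$ depends only on $r$.*

*Proof.* Let $\sigma^2=\sum_i\rho_i(1-\rho_i)$ and $I=\{i:\rho_i\ge1/2\}$. There is a set $S$ disjoint from $I$ with $|S|\le r-1$ and $|I|+|S|\in J$. Since $\max(\rho,1-\rho)\ge e^{-4\rho(1-\rho)}$, the set of successes equals $I\cup S$ with probability at least $e^{-4\sigma^2}\prod_{i\in S}\rho_i$. This settles the case $\sigma\le4r$.

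Suppose $\sigma>4r$. On $[-\pi,\pi]$ we have $|\mathbb Ee^{itZ}|\le e^{-\sigma^2(1-\cos t)}\le e^{-2\sigma^2t^2/\pi^2}$. By Fourier inversion, every atom of $Z$ is at most $1/\sigma$. By Newton's inequalities the law of $Z$ is unimodal, with a mode $z_0$.

Each $z\in\{0,\dots,N\}$ with $|z-z_0|\ge r$ can be moved at most $r-1$ steps toward $z_0$ to reach a point of $J$, whose probability is at least that of $z$. Each point of $J$ is reached at most $r$ times. The remaining $z$ have total probability at most $2r/\sigma\le1/2$. Hence $\Pr(Z\in J)\ge1/(2r)$. ∎

Now let $r=r(K)$. Fix $\vec\gamma$ and a pair of alternatives. After translating and relabeling, $\gamma_a=0$ and $\gamma_b=-s\le0$. We must show $h^{ab}\asymp h^{ba}$.

The pair is kept exactly when the position of its better member lies in $K$. Define
$$\varphi(x)=\Pr\big(1+\#\{c\ne a,b:U_c>x\}\in K\big).$$
Let $\nu_a$ and $\nu_b$ be the laws of $\max(U_a,U_b)$ given $a\succ b$ and given $b\succ a$, respectively. By independence,
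$$h^{ab}=\int\varphi\,d\nu_a,\qquad h^{ba}=\int\varphi\,d\nu_b.$$
We have $p^{ab}\asymp1$, and $p^{ba}\asymp\bar F_b(s)$ by (1) and $(S_1)$.

*Step 1: $\varphi$ cannot decrease quickly.* For $x\le y$, let
$$R(x,y)=\max_{S\subseteq\mathcal A\setminus\{a,b\},\ |S|\le r-1}\ \prod_{c\in S}\frac{\Pr(U_c>x)}{\Pr(U_c>y)}.$$
Condition on the set $Y$ of other alternatives above $x$, and suppose that $1+|Y|\in K$. Its members exceed $y$ independently, with probabilities $\Pr(U_c>y)/\Pr(U_c>x)$. Lemma 7 applies with $N=|Y|$ and $J=\{j\le N:1+j\in K\}$. Averaging over $Y$ gives
$$\varphi(x)\le c_r^{-1}R(x,y)\,\varphi(y).\tag{7}$$

We use two bounds on $R$. For each fixed $\tau$,
$$R(x,y)\lesssim1\ \text{ if }y-x\le\tau,\qquad\mathbb E[R(\varepsilon_a,0)\bar F_b(s+\varepsilon_a);\varepsilon_a\le0]\lesssim\bar F_b(s).\tag{8}$$
The first holds because (1) and $(S_1)$ give $F_a(-\tau)\bar F_c(u-\tau)\lesssim\bar F_c(u)$ for all $u$. For the second, replace the maximum over $S$ by a sum and apply $(S_r)$ to each $S\cup\{b\}$.

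*Step 2: the negative half-line.* The function $R(x,0)$ is nonincreasing in $x$, and $\max(U_a,U_b)\ge\varepsilon_a$. Hence
$$\int_{x\le0}R(x,0)\,d\nu_b\le\frac{\mathbb E[R(\varepsilon_a,0)\bar F_b(s+\varepsilon_a);\varepsilon_a\le0]}{p^{ba}}\lesssim1.$$
The same integral against $\nu_a$ is at most $\mathbb E[R(\varepsilon_a,0);\varepsilon_a\le0]/p^{ab}$. This is also bounded by (8), since $\bar F_b(s+\varepsilon_a)\ge\bar F_b(s)$ when $\varepsilon_a\le0$. By (7),
$$\int_{x\le0}\varphi\,d\nu\lesssim\varphi(0)\qquad(\nu=\nu_a,\nu_b).\tag{9}$$

*Step 3: the right tails.* For $x\ge0$,
$$\nu_a(x,\infty)\asymp\bar F_a(x),\qquad\nu_b(x,\infty)\asymp\frac{\bar F_b(s+x)}{Q_{ba}(s)}.\tag{10}$$
For the upper bounds, drop the requirement on the loser. For the lower bounds, require the loser's utility to be negative. These estimates hold in every location family. Here we may also replace $Q_{ba}(s)$ by $\bar F_b(s)$.

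*Step 4: comparison.* Let $\nu$ be either $\nu_a$ or $\nu_b$.

If $K$ is terminal, then $\varphi$ is nonincreasing, so (9) gives $\int\varphi\,d\nu\lesssim\varphi(0)$. By (H) and (10), there is a constant $\tau$ with $\nu(\tau,\infty)\le1/2$. Then $\int\varphi\,d\nu\ge\varphi(\tau)/2\gtrsim\varphi(0)$ by (7) and (8). Thus $h^{ab}\asymp\varphi(0)\asymp h^{ba}$.

If (E) holds, then (10) gives $\nu(x,\infty)\asymp e^{-\lambda x}$ for $x\ge0$. For a large constant $\tau$, each block $(j\tau,(j+1)\tau]$ with $j\ge0$ therefore has mass $\asymp e^{-\lambda j\tau}$. On this block, (7) and (8) give $\varphi(j\tau)\lesssim\varphi(x)\lesssim\varphi((j+1)\tau)$. Together with (9),
$$\int\varphi\,d\nu\asymp\sum_{j\ge0}\varphi(j\tau)e^{-\lambda j\tau}.$$
The right side is the same for both measures, so again $h^{ab}\asymp h^{ba}$.

*Dependence on $m$.* Only the constants in (8) can depend on $m$. In the two homogeneous cases of the lemma, (4) gives $R(x,y)\le C^{r-1}e^{(r-1)\lambda(y-x)}$, with $C\ge1$ depending only on the noise. Proposition 1 gives $\mathbb Ee^{-r\lambda\varepsilon_a}<\infty$. These facts and (4) give (8) with constants depending only on the noise and $r$. ∎

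### Proof of Theorem 2

We may use 0/1 weights and center the noise at zero. Write $g$ for its density and drop the subscripts on $F$ and $Q$. The proofs of Lemmas 1 and 2 apply unchanged to $D(s)$.

*Lower bound.* Suppose that $D(s)=o(s)$ along a sequence $s\to\infty$. Restrict the breaking to the positions $k,\dots,l$, where $l\ge k+2$. Put $\gamma_a=s/2$ and $\gamma_b=-s/2$. Place the remaining alternatives at a common location $X$, drawn independently and uniformly from $[-s/4,s/4]$. All noise terms are smaller than $s/8$ in absolute value with probability $1-O(1/s)$, so $h^{ab}=w_{kl}+O(1/s)$.

Let $Z=(U_a+U_b)/2$ and $W=(U_b-U_a)/2+\max_{c\ne a,b}|\varepsilon_c|$. Convolution preserves log-concavity, so $Q(s+y)/Q(s)\le Q(y)/Q(0)$ for $y\ge0$. Hence $\mathbb E'W=O(1)$, and
$${\Pr}'(|X-Z|\le W)\le4\,\mathbb E'W/s=O(1/s).$$
Outside this event, the pair is above all remaining alternatives if $X<Z$, and below them all if $X>Z$.

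The map $(U_a,U_b)\mapsto(-U_b,-U_a)$ preserves $\Pr'$, so $\Pr'(X<Z)=1/2$. The average of $h^{ba}$ over $X$ is therefore
$$\tfrac12(w_{k,k+1}+w_{l-1,l})+O(1/s).$$
Averaging $h^{ab}\le D(s)h^{ba}$ and $h^{ba}\le D(s)h^{ab}$ shows that $w_{kl}=0$ if and only if $w_{k,k+1}=w_{l-1,l}=0$.

The support is neither empty nor complete, so some but not all adjacent edges are present. Thus three consecutive positions carry the graph $\{12,13\}$ or its flip. By symmetry, assume it is $\{12,13\}$.

On three alternatives take $(\gamma_c,\gamma_a,\gamma_b)=(0,-x,-x-s)$. Increasing functions of one random variable are positively correlated, so
$$f^{ab}=\mathbb E[F(\varepsilon_a-x)F(\varepsilon_a+s)]\ge Q(x)\,p^{ab}.$$
Also $f^{ba}\le Q(x+s)$ and $p^{ba}=Q(s)$. Hence $Q(x+s)\ge Q(x)Q(s)/D(s)$, and iterating gives
$$Q(js)\ge\tfrac12\big(Q(s)/D(s)\big)^j.$$
For $0<\theta<\lambda$, Markov's inequality gives $Q(js)\le(\mathbb Ee^{\theta\varepsilon})^2e^{-\theta js}$. Let $j\to\infty$ and then $\theta\uparrow\lambda$. We find that $\lambda<\infty$ and $D(s)\ge e^{\lambda s}Q(s)$.

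The hazard rate $g/\bar F$ increases from $2g(0)$ to $\lambda$ on $[0,\infty)$. So $\bar F(y)\ge e^{-\lambda y}/2$ and $g(y)\ge g(0)e^{-\lambda y}$ there. By symmetry,
$$Q(s)\ge\int_0^s\bar F(s-y)g(y)\,dy\ge\tfrac12g(0)\,s\,e^{-\lambda s}.$$
Thus $D(s)\ge g(0)s/2$, a contradiction.

*Upper bound.* For standard Laplace noise, $\bar F(x)=e^{-x}/2$ for $x\ge0$, and $Q(s)=(2+s)e^{-s}/4$ for $s\ge0$. Use the notation of the proof of Lemma 6. By (10),
$$\nu_b(x,\infty)\lesssim\nu_a(x,\infty)\lesssim(1+s)\,\nu_b(x,\infty)\qquad(x\ge0).$$
The same holds for $x<0$, where each tail lies between its value at zero and one. For a top-$k$ breaking, $\varphi$ is nonnegative and nondecreasing. Integrating over its level sets gives $h^{ba}\lesssim h^{ab}\lesssim(1+s)h^{ba}$, so $D(s)=O(s)$. ∎
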